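# From Sparsity to Percolation: The Exact Limit of Task-Relevant Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2026a) show that a sparse task head isolates the latent variables relevant to a task, provided a support-inclusion condition ties the learned latents to the true ones. We determine exactly how much of this guarantee survives without that condition, for smooth tasks with fewer outputs than relevant latents. Call the connected component of the task's level set through the true latent its *contour*. We first prove that every specialist representation determines the contour and that, up to arbitrarily small error, this is the only constraint. Everything else can be replaced by any prescribed information, including all the nuisance variables, without changing the task head or the latent distribution. We then evaluate this limit for tasks drawn from a Gaussian process. For one scalar task with a short length scale, the guaranteed $R^2$ for the relevant latents converges to the probability that a typical contour is bounded. It tends to one for two relevant latents and stays below one for three or more. For $r$ relevant latents, its expectation is $e^{-\Theta(r)}$, even when the number of outputs is a small constant fraction of $r$.

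## 1 Introduction

A generalist model describes its whole environment, while a specialist should keep only the variables its task needs. A natural way to obtain the second from the first is to fit a task head that reads as few latent coordinates as possible. This should preserve the relevant variables and exclude the irrelevant ones.

Neither property follows from fitting the data, because nonlinear latent models admit many distribution-preserving reparameterizations (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Sparsity can remove them when the supervision is rich. Known results use many tasks with linear heads (Lachapelle et al., 2023), a rich distribution of nonlinear tasks on binary latents (Park et al., 2026), or a locally invertible output map (Matthes et al., 2026). A specialist often has much less: one reward, or one low-dimensional action.

Zheng et al. (2026a, Theorem 2) give a guarantee that covers this case. They assume that the task gradients span their support, that the learned Jacobian is at least as sparse as the true one, and that a *support inclusion* holds. The last condition involves the unknown map between the true and learned latents, so a learner cannot check or enforce it. The most useful improvement of their theorem would remove it, perhaps at the price of an approximate conclusion. This leads to our question:

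*How much of the task-relevant state must a sparse specialist retain?*

**Contributions.** We give an exact answer (*Section 3*). A specialist must retain the contour of its task, and it can approximately retain any further statistic of the state while forgetting the rest. This yields formulas for the worst-case $R^2$ of both the relevant and the irrelevant latents. The lower bounds persist in the full temporal model, with any number of tasks, when the policy is low-dimensional.

We then compute the limit (*Section 4*). Two tasks with identical Jacobian supports can have guaranteed $R^2$ near one and near zero. For Gaussian process tasks, percolation of level sets produces a transition between two and three relevant latents. In high dimension we prove upper and lower bounds that are both exponential.

## 2 Preliminaries

We begin with one time step of the model of Zheng et al. (2026a). The observation is $o=f(s)$, where $f$ is a diffeomorphism onto its image and

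$$s=(x,z)\in\mathbb R^r\times\mathbb R^n,\qquad d=r+n,\qquad n\ge1.$$

Here $x$ is relevant and $z$ is irrelevant. The task map is $u:\mathbb R^r\to\mathbb R^m$, and we also write $u(s)$ for $u(x)$. For a task observed with additive noise, $u$ is the regression function.

**Assumption 1.** The law $\mu$ of $s$ has a positive $C^\infty$ density and a finite second moment. The map $u$ is $C^\infty$ and depends on every coordinate of $x$. Its Jacobian $J_u$ has rank $m$ almost everywhere, and $1\le m<r$.

A *representation* is $\hat s=\phi(s)$ for a $C^1$ diffeomorphism $\phi$ of $\mathbb R^d$. With decoder $f\circ\phi^{-1}$ and head $\hat u=u\circ\phi^{-1}$, it reproduces the data. Its *specialist block* $\hat x$ consists of the coordinates whose column in $J_{\hat u}$ is not identically zero. The representation is *sparse* if

$$\|\mathcal I(J_{\hat u})\|\le\|\mathcal I(J_u)\|,$$

where $\|\mathcal I(\cdot)\|$ counts the entries that are not identically zero.

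Zheng et al. evaluate the relevant and irrelevant parts by $R^2$. We use its population version, with the best nonlinear predictor:

$$R^2(x\mid w)=1-\frac{\mathbb E|x-\mathbb E[x\mid w]|^2}{\mathbb E|x-\mathbb Ex|^2},\qquad R_*^2(u)=\inf_{\phi\text{ sparse}}R^2(x\mid\hat x).$$

Thus $R_*^2(u)$ is the strongest guarantee that holds for all sparse representations.

**Definition 1 (Contour).** The contour $C=C(x)$ is the connected component of $\{x':u(x')=u(x)\}$ that contains $x$.

**Definition 2 (Symmetry).** A symmetry is a $C^\infty$ diffeomorphism of $\mathbb R^d$ that equals the identity outside a compact set and preserves both $u$ and $\mu$.

**Remark 1 (Why symmetries?).** Under a symmetry, $\hat u=u$ and $\hat s\sim\mu$. Any criterion that depends only on the head and the latent distribution therefore scores it exactly as it scores the truth. This includes $\ell_0$, $\ell_1$ and group penalties, independence of the latents, and agreement with a known prior.

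## 3 Limits of Task-Relevant Representation

### 3.1 Characterization by Contours

The specialist block certainly determines the value of the task. Our first result says precisely what else it determines.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) In every representation, the contour $C$ is a measurable function of $\hat x$.*

*(b) For every Borel statistic $w=w(s)$ with values in a Euclidean space, there are symmetries whose specialist blocks $\hat x^{(j)}$ satisfy*

$$\mathbb E[h(s)\mid\hat x^{(j)}]\longrightarrow\mathbb E[h(s)\mid C,w]\quad\text{in }L^2,\qquad\text{for all }h\in L^2(\mu).$$

**Proof Sketch.** Varying the coordinates that the head ignores traces a connected set on which the task is constant. This gives (a). For (b), the sets $C\times\mathbb R^n$ have dimension at least two, which leaves room to exchange small cubes by smooth measure-preserving flows. An exhaustion argument combines these exchanges into any measurable rearrangement within contours. We choose a rearrangement that stores $w$ in the position of $\hat x$ along its contour and moves all remaining information to the ignored coordinates (Appendix A.2).

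Taking $w$ constant, and then $w=z$, gives both worst cases.

**Corollary 1.** *Under Assumption 1,*

$$R_*^2(u)=R^2(x\mid C)<1,\qquad \sup_{\phi\text{ sparse}}R^2(z\mid\hat x)=1.$$

*If $x$ and $z$ are independent, one sequence of symmetries approaches both values.*

**Implication.** The two goals of specialization behave differently once support inclusion is removed. Exclusion of nuisance fails completely for every task in our class: the block can predict $z$ arbitrarily well. Preservation of the relevant state survives to an extent set by the connectivity of the level sets.

### 3.2 From One Step to the Temporal Model

One might hope to avoid these examples by demanding the sparsest representation, or by using more tasks and time steps.

**Proposition 1.** *(i) Suppose each output $u_i$ has a nondegenerate critical point in $\mathbb R^r$. Then the gradients of each $u_i$ span $\mathbb R^r$, and every symmetry minimizes $\|\mathcal I(J_{\hat u})\|$ over all representations.*

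*(ii) In the temporal model of Zheng et al. (2026a), suppose the policy has the form $a_t=\pi_t(u_t(x_t),\eta_t)$. Apply to each $s_t$ a symmetry of $u_t$ and the law of $s_t$. The result is an observationally equivalent model with the same graph, conditional independences, policies, task mechanisms and one-step state distributions.*

**Implication.** Tasks are colliders of actions, so their mechanisms see a state only through the policy. If $a_t=u_t(x_t)+\eta_t$, our lower bounds apply with $m$ equal to the action dimension. They hold for any number of tasks, even when the actions and the temporal task structure are observed. Part (i) applies to all tasks in Section 4, almost surely in the random case.

## 4 Learning from a Low-Dimensional Task

We now evaluate $R_*^2$. Throughout this section, $s\sim N(0,I_d)$, $r\ge2$, and $\lambda>0$ is a frequency parameter.

### 4.1 Two Explicit Tasks

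**Proposition 2.** *Let $u_\lambda^\times(x)=\prod_{j=1}^r\cos(\lambda x_j)$ and $u_\lambda^+(x)=\sum_{j=1}^r\cos(\lambda x_j)$. Then*

$$R_*^2(u_\lambda^\times)\ge1-\frac{\pi^2}{4\lambda^2},\qquad \lim_{\lambda\to\infty}R_*^2(u_\lambda^+)=\mathbb P\Big(\Big|\sum_{j=1}^r\cos\Theta_j\Big|>r-2\Big),$$

*where the $\Theta_j$ are independent uniform angles.*

**Implication.** A single scalar task can force a specialist to retain any number of latents to any accuracy. For the sum, the limit equals one when $r=2$, is below one when $r\ge3$, and is at most $2e^{-(r-2)^2/(2r)}$ by Hoeffding's inequality. The two tasks have the same Jacobian support and both satisfy the span condition. Hence no analysis based on those two properties can determine what is retained.

### 4.2 A Transition at Three Latents

To describe a typical task, let $G:\mathbb R^r\to\mathbb R^m$ have independent centered Gaussian components with covariance $e^{-|y-y'|^2/2}$, and set

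$$u_\lambda(x)=G(\lambda x).$$

This is the Gaussian process with RBF kernel and length scale $1/\lambda$, known in probability as the Bargmann–Fock field. For $m<r$, it satisfies Assumption 1 almost surely.

**Theorem 2.** *Let $m=1$, and let $\beta_r$ be the probability that the contour of $G$ through the origin is bounded. Then*

$$\mathbb E\big|R_*^2(u_\lambda)-\beta_r\big|\longrightarrow0\qquad\text{as }\lambda\to\infty.$$

*Moreover, $\beta_2=1$, and $0<\beta_r<1$ for every $r\ge3$.*

**Proof Sketch.** After rescaling, a bounded contour shrinks to a point and reveals $x$. An unbounded contour is unique at its level (Severo, 2023). By the ergodic theorem it spreads evenly through space, so its conditional mean tends to zero. Unbounded contours do not occur in the plane (Alexander, 1996), but do occur from dimension three on (Duminil-Copin et al., 2023). See Appendix A.5.

**Implication.** With two relevant latents, one sufficiently oscillating random task makes *every* sparse specialist retain nearly all their variance. With three, a positive fraction can be lost however high the frequency becomes. Increasing the nonlinearity therefore does not make up for support inclusion.

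### 4.3 From Partial Loss to Collapse

The next result holds at finite frequency and allows many outputs.

**Theorem 3.** *There is a universal constant $c>0$ such that, whenever $1\le m\le cr$ and $\lambda\ge1$,*

$$e^{-r/c}\le\mathbb E\,R_*^2(u_\lambda)\le e^{-cr}.$$

**Proof Sketch.** The percolation theorems above concern scalar fields, so we argue directly (Appendix A.6). At a typical point, $G$ is small compared with the least singular value of its Jacobian. A Newton flow then projects nearby points continuously onto any typical level. A Peierls argument joins any two given points through such locations, except with exponentially small probability. Consequently, the contour is usually determined by the task value. A Hermite expansion shows that the task value barely predicts $x$.

**Implication.** A linear task with $m$ outputs guarantees $R^2=m/r$, by Corollary 1. A typical nonlinear task guarantees exponentially less. For such a task, a representation can fit perfectly, have the true head and prior, and be globally sparsest, while its specialist block explains almost none of the relevant variance and almost all of the irrelevant variance.

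**What If Distortion Is Bounded.** Our lower bounds use the freedom of the nonparametric model. A quantitative restriction on $\phi$ restores an approximate guarantee.

**Proposition 3.** *Let $\rho(x)$ be the distance from $x$ to the set of strict local extrema of the outputs of $u$. If $\phi$ and $\phi^{-1}$ are $K$-Lipschitz, there is a function $h$ with*

$$|x-h(\hat x)|\le(1+K^2)\rho(x).$$

*If also $\hat x$ has $r$ coordinates, then $|\hat x(x,z)-\hat x(x,z')|\le2K\rho(x)$ for all $z,z'$.*

For both cosine tasks, $\rho\le\pi\sqrt r/\lambda$. Harmful symmetries of these tasks must therefore have distortion that grows with $\lambda$.

## 5 Conclusion and Discussion

Without support inclusion, a sparse specialist with fewer outputs than relevant latents is guaranteed to retain its contour and nothing more. The size of this guarantee depends on the global geometry of the task, and for random tasks it is governed by percolation.

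Several questions remain. The constant in Theorem 3 is very small, and we do not evaluate the limit for Gaussian tasks with $m\ge2$ and $cr<m<r$. Our results concern the worst optimum and do not predict which optimum training finds. Finally, penalties on the decoder or the dynamics lie outside our lower bounds. Proposition 3 suggests that they are a promising source of stronger guarantees.

## References

- Adler, R. and Taylor, J. *Random Fields and Geometry*. Springer, 2007.
- Alexander, K. Boundedness of level lines for two-dimensional random fields. *Ann. Probab.*, 24, 1996.
- Bigoni, D., Marzouk, Y., Prieur, C., and Zahm, O. Nonlinear dimension reduction for surrogate modeling using gradient information. *Inf. Inference*, 2022.
- Brenier, Y. and Gangbo, W. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 16, 2003.
- Cheng, J., Tang, J., Feng, F., Christensen, H., and Zheng, Y. CausalWAM: Learning the causes of actions in world action models. arXiv:2610.42096, 2026.
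- Duminil-Copin, H., Rivera, A., Rodriguez, P.-F., and Vanneuville, H. Existence of an unbounded nodal hypersurface for smooth Gaussian fields in dimension $d\ge3$. *Ann. Probab.*, 51, 2023.
- Dye, H. On groups of measure preserving transformations I. *Amer. J. Math.*, 81, 1959.
- Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.
- Kesten, H. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.
- Lachapelle, S. et al. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. *ICML*, 2023.
- Locatello, F. et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- Matthes, S., Han, Z., and Shen, H. Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*, 2026.
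- Nguyen, X. X. and Zessin, H. Ergodic theorems for spatial processes. *Z. Wahrsch. Verw. Gebiete*, 48, 1979.
- Park, K., Frans, K., and Abbeel, P. Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.
- Rodriguez, P.-F. and Sznitman, A.-S. Phase transition and level-set percolation for the Gaussian free field. *Comm. Math. Phys.*, 320, 2013.
- Severo, F. Uniqueness of unbounded component for level sets of smooth Gaussian fields. *IMRN*, 2023. arXiv:2208.04340.
- Timár, Á. Boundary-connectivity via graph theory. *Proc. AMS*, 141, 2013.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Zheng, Y., Feng, F., Li, Y., Xie, S., Murphy, K., and Zhang, K. From generalist to specialist representation. *ICML*, 2026a. arXiv:2605.12733.
- Zheng, Y., Li, Z., Fan, S., Wilson, A. G., and Zhang, K. Diverse dictionary learning. arXiv:2604.17568, 2026b.

# Appendices

## A Proofs

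### A.1 Notation and Cited Results

| Symbol | Meaning |
|---|---|
| $r,n,m$ | Numbers of relevant latents, irrelevant latents and outputs |
| $\mu_C$ | Conditional law of $s$ given its contour |
| $\mathbb E_x$ | Expectation over $x$ with the task fixed |
| $\bar x$ | $\mathbb E_x[x\mid C]$; in Section 4, $rR_*^2=\mathbb E_x\lvert\bar x\rvert^2$ |
| $D(y)$ | Supremum of $\lvert y'-y\rvert$ over the contour of $G$ through $y$ |
| $\sigma_m$ | The $m$-th singular value |

The first three results concern the scalar field $G$ at a fixed level $\ell$.

- **(E1)** If $r=2$, then almost surely $\{G=\ell\}$ has no unbounded component (Alexander, 1996; see Duminil-Copin et al., 2023, Section 1.2).
- **(E2)** There is $\delta>0$ such that, if $r\ge3$ and $|\ell|\le\delta$, it almost surely has one (Duminil-Copin et al., 2023, Corollary 1.2).
- **(E3)** It almost surely has at most one (Severo, 2023, Corollary 1.2).
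- **(E4)** If $\nu$ is a stationary ergodic random measure on $\mathbb R^r$ with finite intensity $\iota$, then $\lambda^{-r}\nu(\lambda Q)\to\iota\operatorname{vol}(Q)$ in $L^1$ for each rectangle $Q$ (Nguyen & Zessin, 1979). The field $G$ is ergodic, since its covariance vanishes at infinity.
- **(E5)** Mark each site of a square in $\mathbb Z^2$ as passing or failing. Suppose no nearest-neighbor path of passing sites joins the two bottom corners. Then a path of failing sites, with diagonal steps allowed, joins the bottom side to one of the other three sides (Kesten, 1982; Timár, 2013).

We also use four standard Gaussian inequalities (Adler & Taylor, 2007; Vershynin, 2018).

- A $b$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2b^2)}$.
- The same upper-tail bound holds for the supremum of a bounded centered Gaussian process with variances at most $b^2$ (Borell–TIS).
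- Among centered Gaussian processes, larger increment variances give a larger expected supremum (Sudakov–Fernique).
- An $m\times k$ standard Gaussian matrix with $m\le k$ has $\mathbb E\sigma_m\ge\sqrt k-\sqrt m$ (Gordon).

### A.2 Proof of Theorem 1 and Corollary 1

**Boxes and leaves.** Let $\Omega\subseteq\mathbb R^d$ be the open set of full measure on which $J_u$ has rank $m$. A *box* is a smooth chart from an open cube in $\mathbb R^m\times\mathbb R^{d-m}$ into $\Omega$, with coordinates $(v,\zeta)$ in which $u=v$ and $\mu$ is Lebesgue measure.

Every point of $\Omega$ lies in a box. Indeed, complete $u$ to local coordinates, and replace $\zeta_1$ by the integral of the density of $\mu$ in the $\zeta_1$ direction. Fix a countable cover of $\Omega$ by boxes.

A *plaque* is a slice of a box with $v$ fixed. A *leaf* is a connected component of a level set of $u|_\Omega$. Two points lie in the same leaf exactly when a finite chain of overlapping plaques joins them.

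**Lemma 1.** *The law of $u(x)$ is absolutely continuous, and $u(x)$ is almost surely a regular value. The contours at regular values have distinct Borel labels. For almost every $C$, the measure $\mu_C$ is equivalent to volume on $C\times\mathbb R^n$.*

*Proof.* Absolute continuity is immediate in each box, and Sard's theorem gives the second claim. At a regular value, the leaves are the sets $C\times\mathbb R^n$.

The union of the plaques that meet an open set is open. Iterating, so is the union of the leaves that meet it. Hence the index $j(s)$ of the first box met by the leaf of $s$ is Borel. A box contains at most one plaque at each level, so $(u(s),j(s))$ identifies the leaf. Give all contours at critical values one dummy label.

By the coarea formula, the conditional law given $u$ has a positive density with respect to volume on the level set. Conditioning also on $j$ restricts this law to one leaf. ∎

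From now on, $C$ also denotes this label.

**Lemma 2 (Rearrangement within contours).** *Let $S:\mathbb R^d\to\mathbb R^d$ be Borel, with $S_*\mu_C=\mu_C$ for almost every $C$. Then $S$ is a limit in probability of symmetries.*

*Proof.* For $\mu$-preserving maps, convergence $T_j\to T$ in probability is equivalent to

$$h\circ T_j\to h\circ T\quad\text{in }L^2\text{ for all }h\in L^2(\mu).\tag{1}$$

One direction follows by approximating $h$ by bounded continuous functions, and the other by taking coordinate functions. With this convergence, the invertible $\mu$-preserving maps modulo null sets form a metrizable topological group. The closure $\mathcal S$ of the symmetries is a subgroup.

A *local translation* is a partial map $(v,\zeta)\mapsto(v,\zeta+t)$ within one of our boxes, where $t$ is rational. Given a partial measure-preserving injection $\gamma$ and a Borel set $A$ in its domain with $A\cap\gamma A=\emptyset$, write $[\gamma,A]$ for the involution that equals $\gamma$ on $A$, equals $\gamma^{-1}$ on $\gamma A$, and fixes everything else.

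*Step 1: $[\gamma,A]\in\mathcal S$ for local translations.* Since $d-m\ge2$, we may select two leaf coordinates, say $\zeta_1,\zeta_2$. Consider a closed rectangular block in a box, centered so that its section in these coordinates is $[-a,a]\times[-b,b]$. Its *half-turn* negates $(\zeta_1,\zeta_2)$ inside the block and fixes the outside.

For even $p$, put

$$H=\big((\zeta_1/a)^p+(\zeta_2/b)^p\big)^{2/p}.$$

This function is smooth away from zero, even, and homogeneous of degree two. The nonzero orbits of its Hamiltonian vector field thus have a common period, and the flow at half that period is negation.

Multiply this field by a smooth cutoff in $H$ supported in $(0,1)$, and by a smooth cutoff in the remaining coordinates supported inside the block. Both factors are constant along orbits. The resulting field is smooth, compactly supported and divergence-free, and it fixes $v$. Its half-period map is a symmetry. For large $p$ and suitable cutoffs, this map agrees with the half-turn outside a set of arbitrarily small measure. So half-turns lie in $\mathcal S$.

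Take two cells of a cubical grid that are adjacent in a leaf direction. The half-turn of their union, in a plane containing that direction, followed by the half-turn of each cell, exchanges them by translation. Such exchanges generate all permutations by translation of the cells inside the box that have a given $v$-projection.

Now approximate $A$ from inside by a compact set. Let $A_1$ be the union of the cells meeting this compact set, in a fine grid for which $t$ is a grid vector. Then $A_1$ and $\gamma A_1$ are disjoint and lie inside the box, and $\mu(A\triangle A_1)$ is arbitrarily small. The map $[\gamma,A_1]$ is in $\mathcal S$, and it agrees with $[\gamma,A]$ outside measure $2\mu(A\triangle A_1)$.

*Step 2: Chains.* A *chain* consists of local translations $\gamma_1,\dots,\gamma_l$ and a rational ball $N$ such that the successive images $N,\gamma_1N,\gamma_2\gamma_1N,\dots$ are defined and pairwise disjoint. There are countably many chains. Put $\Gamma_i=\gamma_i\cdots\gamma_1$. For Borel $A\subseteq N$ and $i\ge2$,

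$$[\Gamma_i,A]=[\gamma_i,\Gamma_{i-1}A]\,[\Gamma_{i-1},A]\,[\gamma_i,\Gamma_{i-1}A].$$

Hence $[\Gamma_l,A]\in\mathcal S$.

Write $s\sim s'$ if finitely many local translations carry $s$ to $s'$. If $s\sim s'$ and $s\ne s'$, a shortest such sequence visits distinct points. By continuity, some chain then carries $s$ to $s'$.

*Step 3: Invariant sets.* Let $E$ be a Borel union of $\sim$-classes. Its intersection with a plaque is invariant under rational translations within that plaque. It is therefore null or conull there, by the Lebesgue density theorem. Overlapping plaques share a relatively open set, so the same alternative holds throughout a leaf. Lemma 1 gives $\mu_C(E)\in\{0,1\}$ almost surely.

*Step 4: Exchanging sets.* Let $A,B\subseteq\Omega$ be disjoint Borel sets with $\mu_C(A)=\mu_C(B)$ almost surely. Go through the chains in order. At each chain, match to its image every unmatched point of $A\cap N$ whose image is an unmatched point of $B$.

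The corresponding involutions have disjoint supports, so their product converges to some $T\in\mathcal S$. This map preserves $\mu$ and every leaf, hence almost every $\mu_C$. The unmatched sets $A',B'$ therefore have equal conditional measures.

By Step 2, no point of $A'$ is equivalent to a point of $B'$. The saturation $E$ of $A'$ is thus disjoint from $B'$. It is Borel, being a countable union of images of Borel sets under homeomorphisms between open sets. If $\mu_C(A')>0$, Step 3 gives $\mu_C(E)=1$ and so $\mu_C(B')=0$, a contradiction. Hence $A'$ and $B'$ are null, and $T$ exchanges $A$ with $B$ while fixing the rest.

*Step 5: Partitions.* Let $P_1,\dots,P_l$ be a Borel partition, and put $A_i=S^{-1}P_i$. Then $\mu_C(A_i)=\mu_C(P_i)$.

Suppose a leaf-preserving $T\in\mathcal S$ already sends $A_j$ onto $P_j$ for $j<i$. Compose it with the exchange of $TA_i\setminus P_i$ and $P_i\setminus TA_i$. This handles index $i$ without disturbing earlier ones. By induction, some $T\in\mathcal S$ puts $T(s)$ and $S(s)$ in the same part almost surely.

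Finally, choose partitions in which one part has small mass and all others have small diameter. ∎

**Proof of Theorem 1(a).** The head is constant on each affine subspace on which $\hat x$ is fixed. The image of this subspace under $\mathrm{pr}_x\circ\phi^{-1}$ is connected and lies in a level set of $u$. It therefore lies in one contour, and

$$C(x)=C\big(\mathrm{pr}_x\,\phi^{-1}(\hat x,0)\big).\qquad∎$$

**Proof of Theorem 1(b).** Let $\hat s=(\hat x,\hat z)\sim\mu$, and write $C=C(\hat x)$. Since $r>m$, Lemma 1 shows that $\hat x$ has no atoms given $C$. Applying a Borel injection into $\mathbb R$ and then the conditional distribution function gives a uniform variable $U=U(\hat x)$ independent of $C$. Likewise, since $n\ge1$, there is a uniform variable $V=V(\hat s)$ independent of $\hat x$.

Use $U$ to sample $w'$ from the law of $w$ given $C$. Then use $V$ to sample $S$ from the law of $s$ given $(C,w)=(C,w')$. Both samplings can be made Borel, and $(C,w',S)$ has the law of $(C(x),w(s),s)$. In particular, $S=S(\hat s)$ satisfies the hypothesis of Lemma 2, and almost surely $C(S)=C$ and $w(S)=w'$.

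Write $\bar h=\mathbb E[h\mid C,w]$, viewed as a function on $\mathbb R^d$. The pair $(C,w')$ is a function of $\hat x$, and $V$ is independent of $\hat x$. Hence

$$\mathbb E[h(S)\mid\hat x]=\bar h(S).$$

Take symmetries $\psi_j\to S$ and set $\phi_j=\psi_j^{-1}$. Since $(s,\phi_j(s))$ has the law of $(\psi_j(\hat s),\hat s)$,

$$\begin{aligned}\big\|\mathbb E[h(s)\mid\hat x^{(j)}]-\bar h(s)\big\|_2&=\big\|\mathbb E[h\circ\psi_j\mid\hat x]-\bar h\circ\psi_j\big\|_2\\&\le\|h\circ\psi_j-h\circ S\|_2+\|\bar h\circ S-\bar h\circ\psi_j\|_2.\end{aligned}$$

This tends to zero by (1). ∎

**Proof of Corollary 1.** Part (a) gives $R^2(x\mid\hat x)\ge R^2(x\mid C)$, and part (b) with constant $w$ approaches this bound. The bound is below one because $x$ has no atoms given $C$. Taking $w=z$ gives $R^2(z\mid\hat x^{(j)})\to1$. Under independence, $\mathbb E[x\mid C,z]=\mathbb E[x\mid C]$, so this last sequence approaches both values. ∎

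### A.3 Proof of Proposition 1

(i) Near a nondegenerate critical point, $\nabla u_i$ is a local diffeomorphism, so its values span $\mathbb R^r$. At a corresponding point $\hat s_0$ of any representation,

$$\hat u_i(\hat s_0+t)=\hat u_i(\hat s_0)+Q(t)+o(|t|^2),$$

where $Q$ is a quadratic form of rank $r$. Since $Q$ involves only coordinates on which $\hat u_i$ depends, there are at least $r$ of them. Every representation thus has at least $mr$ nonzero entries, and symmetries attain this count.

Both cosine tasks have a nondegenerate maximum at zero. Each component of $G$ has full support in $C^2$ on a ball, so it has a nondegenerate critical point with positive probability. By ergodicity, this probability is one.

(ii) The temporal model has observations $o_t=f_t(s_t)$ and transitions $s_{t+1}=F_t(s_t,a_t,\xi_t)$, or $s_{t+1}=F_t^0(\xi_t)$ at a disconnection. The parents of each task are actions. Put $\hat s_t=\phi_t(s_t)$ and

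$$\hat f_t=f_t\circ\phi_t^{-1},\qquad \hat F_t(\hat s,a,\xi)=\phi_{t+1}\big(F_t(\phi_t^{-1}(\hat s),a,\xi)\big),\qquad \hat F_t^0=\phi_{t+1}\circ F_t^0.$$

Since $u_t(\hat s_t)=u_t(s_t)$, the original policies and task mechanisms produce the same actions and tasks from the same noises. Each node has been transformed bijectively, which preserves all conditional independences. Each $\phi_t$ preserves the law of $s_t$ by definition. ∎

### A.4 Proof of Proposition 2

For the product, a contour at a nonzero value cannot cross a zero of any factor. It lies in a cube of side $\pi/\lambda$. Predicting the center of that cube gives squared error at most $r\pi^2/(4\lambda^2)$.

For the sum, put $y=\lambda x$. The map $t_j=\cos y_j$ sends each cell $\prod_j[k_j\pi,(k_j+1)\pi]$ homeomorphically onto $[-1,1]^r$. It sends the level $\ell$ onto the convex set $\{\sum_j t_j=\ell\}$.

If $|\ell|\le r-2$, this convex set meets every facet. The pieces in adjacent cells therefore intersect, and the whole level set is connected. If $\ell>r-2$, the level set avoids all hyperplanes $\cos y_j=-1$. If $\ell<-(r-2)$, it avoids all hyperplanes $\cos y_j=1$. In either case, each component lies in a cube of side $2\pi$.

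Let $B=\{|u|>r-2\}$ and $\Theta=\lambda x\bmod 2\pi$. On $B$, we have $|\bar x-x|\le2\pi\sqrt r/\lambda$. Off $B$, we have $\bar x=\mathbb E[x\mid u]$, whose $L^2$ norm is at most that of $\mathbb E[x\mid\Theta]$.

Given $\Theta$, the variable $x$ has Gaussian weights on a shifted lattice of mesh $2\pi/\lambda$. By convergence of Riemann sums, uniformly in the shift,

$$\mathbb E[x\mid\Theta]\to0,\qquad \mathbb E[|x|^2\mid\Theta]\to r,$$

and the density of $\Theta$ tends to the uniform density. Thus $\mathbb E|\bar x|^2/r$ has the stated limit. ∎

### A.5 Proof of Theorem 2

In this subsection and the next, $\mathbb E$ averages over both $G$ and $x$, which are independent. We first record a bound used for both theorems.

**Lemma 3.** *For every $m\ge1$, we have $\mathbb P(D(0)\le1)\ge\frac12\mathbb P(N(0,1)\ge8\sqrt r)$.*

*Proof.* On the unit sphere, write $G_1(y)=e^{-1/2}G_1(0)+\widetilde G(y)$, where $\widetilde G$ is independent of $G_1(0)$. Its variances are at most one, and its increment variances are at most $|y-y'|^2$. Sudakov–Fernique gives $\mathbb E\sup\widetilde G\le\sqrt r$. Borell–TIS then gives $\sup\widetilde G\le3\sqrt r$ with probability at least $1/2$.

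If also $G_1(0)\ge8\sqrt r$, then $G_1<G_1(0)$ on the sphere, because $8(1-e^{-1/2})>3$. The contour through zero cannot cross the sphere. ∎

**Proof of Theorem 2.** For $\nu$ as in (E4) and $h\in L^1(\mathbb R^r)$,

$$\mathbb E\Big|\lambda^{-r}\int h(y/\lambda)\,\nu(dy)-\iota\int h\Big|\longrightarrow0.\tag{2}$$

Indeed, the left side is at most $2\iota\|h\|_1$, so it suffices to treat step functions, which (E4) covers.

Let $B=\{D(\lambda x)<\infty\}$. For fixed $G$, this event is determined by $C$. Hence

$$rR_*^2=\mathbb E_x[|x|^2\mathbf 1_B]-\mathbb E_x[|x-\bar x|^2\mathbf 1_B]+\mathbb E_x[|\bar x|^2\mathbf 1_{B^c}].\tag{3}$$

Write $\varphi$ for the standard Gaussian density. The first term tends to $r\beta_r$ in $L^1$, by (2) with $h(x)=|x|^2\varphi(x)$ and $\nu(dy)=\mathbf 1\{D(y)<\infty\}\,dy$.

The fourth moments of $x$ and $\bar x$ are at most $3r^2$. It is therefore enough to show that $|x-\bar x|\mathbf 1_B$ and $|\bar x|\mathbf 1_{B^c}$ tend to zero in probability. The first does, because $|x-\bar x|\le D(\lambda x)/\lambda$ and $D(\lambda x)$ has the law of $D(0)$.

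For the second, let $\nu_\ell$ be surface measure divided by $|\nabla G|$ on the unbounded components of $\{G=\ell\}$. For almost every $\ell$, this level is almost surely regular, by Sard and Fubini. The measure $\nu_\ell$ is stationary and ergodic. By the coarea formula, its intensity $\iota_\ell$ satisfies

$$\int\iota_\ell\,d\ell=1-\beta_r.\tag{4}$$

By (E3), Fubini and Lemma 1, the value $u$ almost surely determines the contour on $B^c$. Applying the coarea formula again, now with $h(x)=x\varphi(x)$, gives

$$\mathbb E_x[|\bar x|\mathbf 1_{B^c}]=\mathbb E_x\big|\mathbb E_x[x\mathbf 1_{B^c}\mid u]\big|=\int\Big|\lambda^{-r}\int h(y/\lambda)\,\nu_\ell(dy)\Big|\,d\ell.$$

Since $\int h=0$, the expected integrand tends to zero for almost every $\ell$, by (2). It is bounded by $\iota_\ell\|h\|_1$, which is integrable by (4). Dominated convergence completes the proof of the limit.

Finally, (E1) and (4) give $\beta_2=1$. For $r\ge3$, (E2) shows that $\nu_\ell$ is nonzero for almost every $|\ell|\le\delta$. Stationarity then gives $\iota_\ell>0$, so $\beta_r<1$. Lemma 3 gives $\beta_r>0$. ∎

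### A.6 Proof of Theorem 3

Fix $\tau=1/288$ and $a=\tau/8$. Define the open set

$$W=\Big\{y:\ |G(y)|<a\sqrt r,\quad \sigma_m(J_G(y'))>\sqrt r/4\ \text{ whenever }|y'-y|\le\tau\Big\}.$$

**Lemma 4.** *Two points in one component of $W$ with the same value of $G$ lie on the same contour.*

*Proof.* Let the common value be $\ell$, so that $|\ell|<a\sqrt r$. For $y\in W$, solve

$$\dot Y=J_G(Y)^+\big(\ell-G(y)\big),\qquad Y(0)=y,$$

where $+$ denotes the pseudoinverse. Within distance $\tau$ of $y$, the speed is less than $8a=\tau$. The solution therefore exists up to time one, and $G(Y(1))=\ell$.

The map $y\mapsto Y(1)$ is continuous on $W$ and fixes the points at level $\ell$. It sends the given component to a connected subset of $\{G=\ell\}$ containing both points. ∎

**Lemma 5.** *There are universal $c_0,c_1>0$ with the following property. If $1\le m\le c_0r$, any two fixed points lie in a common component of $W$ with probability at least $1-24e^{-c_1r/3}$.*

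*Proof.* Since $r\ge1/c_0$, taking $c_0$ small also makes $r$ large. Put

$$Z(p)=\sup\big\{\langle\omega,\partial_v^2G(y)\rangle:\ |y-p|\le1,\ |v|=|\omega|=1\big\}.$$

Say that $p$ *passes* if

$$|G(p)|\le a\sqrt r/2,\qquad \sigma_m(J_G(p))\ge\sqrt r/2,\qquad Z(p)\le18\sqrt r.\tag{5}$$

*Step 1: Nearby passing points are joined in $W$.* Suppose $p,p'$ pass and $|p-p'|\le\tau$. On their segment, the error bound for linear interpolation gives

$$|G|\le a\sqrt r/2+18\sqrt r\,\tau^2/8<a\sqrt r.$$

The Jacobian is $Z(p)$-Lipschitz in operator norm on the unit ball around $p$. Within distance $2\tau$ of $p$, we therefore have $\sigma_m(J_G)\ge\sqrt r/2-36\tau\sqrt r=3\sqrt r/8$. So the segment lies in $W$.

*Step 2: Many sites rarely fail together.* Take $k$ sites of a planar square lattice with spacing at least $\tau/2$. For unit vectors $v,v'$,

$$\big|\partial_v^2\partial_{v'}^2e^{-|t|^2/2}\big|\le\kappa(t):=(3+6|t|^2+|t|^4)e^{-|t|^2/2}.$$

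Because the lattice is planar, there is a universal $\Lambda$ such that

$$\sum_{p'}\ \sup_{|t-(p-p')|\le2}\kappa(t)\le\Lambda\qquad\text{for every site }p.$$

In particular, the matrix $\Sigma=(e^{-|p-p'|^2/2})_{p,p'}$ has norm at most $\Lambda$. We treat the three conditions in (5) in turn.

- The sum $\sum_p|G(p)|$ is a $\sqrt{k\Lambda}$-Lipschitz function of a standard Gaussian vector. Its mean is at most $k\sqrt m\le ka\sqrt r/4$ for small $c_0$.

- Let $J^\perp(p)$ be the $m\times(r-2)$ matrix of derivatives normal to the lattice plane. Then $\sigma_m(J_G(p))\ge\sigma_m(J^\perp(p))$. As processes in $p$, the entries of $J^\perp$ are independent with covariance $\Sigma$. Thus $\sum_p\sigma_m(J^\perp(p))$ is also $\sqrt{k\Lambda}$-Lipschitz. By Gordon's inequality, its mean is at least $k(\sqrt{r-2}-\sqrt m)\ge3k\sqrt r/4$.

- The spectral measure of $G_1$ is standard Gaussian. Its second and third derivatives in unit directions therefore have variances at most $3$ and $15$. The increments of the process defining $Z(p)$ thus have standard deviation at most
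$$\sqrt{15}\,|y-y'|+2\sqrt3\,|v-v'|+\sqrt3\,|\omega-\omega'|\le\sqrt{30}\,|(y,v,\omega)-(y',v',\omega')|.$$
Sudakov–Fernique gives $\mathbb EZ(p)\le\sqrt{30}(2\sqrt r+\sqrt m)\le17\sqrt r$. Moreover, $\sum_pZ(p)$ is the supremum of a Gaussian process with variances at most $k\Lambda$.

If all $k$ sites violate the same condition, the corresponding sum deviates from its mean by at least $ka\sqrt r/4$. This has probability at most $e^{-c_1rk}$, where $c_1=a^2/(32\Lambda)$.

If all $k$ sites fail, at least $k/3$ of them violate the same condition. Hence

$$\mathbb P(\text{all }k\text{ sites fail})\le3\cdot2^ke^{-c_1rk/3}\le q^k,\qquad q:=6e^{-c_1r/3}.$$

Choose $c_0$ so that $q\le1/16$.

*Step 3: Connecting two points.* If $|y-y'|<\tau$, Step 1 joins them unless one of them fails, which has probability at most $2q$.

Otherwise, put $N=\lceil|y-y'|/\tau\rceil$. Make $y,y'$ the bottom corners of a planar lattice square with $N$ edges per side. Its spacing lies in $[\tau/2,\tau]$. If the points are not joined in $W$, Step 1 and (E5) give a failing path from some bottom site $i\in\{0,\dots,N\}$ to another side.

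This path contains a self-avoiding path of $j=\min(i,N-i)$ steps starting at site $i$. There are at most $8^j$ such paths. The total probability is at most

$$2\sum_{j\ge0}8^jq^{j+1}\le4q.\qquad∎$$

**Lemma 6.** *If $m\le r/4$ and $\lambda\ge1$, then $\mathbb E\big|\mathbb E_x[x\mid u_\lambda]\big|\le\sqrt r\,2^{-r/8}$.*

*Proof.* Let $H_\alpha$ be the orthonormal Hermite polynomials for $N(0,I_m)$, and put $b_\alpha=\mathbb E_x[xH_\alpha(u_\lambda(x))]$. Then $b_0=0$.

Let $x'$ be an independent copy of $x$, and let $k=|\alpha|$. The Hermite covariance identity gives

$$\mathbb E|b_\alpha|^2=\mathbb E\big[\langle x,x'\rangle e^{-k\lambda^2|x-x'|^2/2}\big]\le\frac r2(1+2k\lambda^2)^{-r/2}.$$

Here we used $\langle x,x'\rangle\le|x+x'|^2/4$ and the independence of $x+x'$ and $x-x'$. There are at most $(k+1)^{m-1}$ indices of degree $k$. Since $r\ge4$,

$$\mathbb E\sum_\alpha|b_\alpha|^2\le\frac r2\sum_{j\ge2}j^{-1-r/4}\le r\,2^{-r/4}.$$

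Compare the vector measure $A\mapsto\mathbb E_x[x\mathbf 1\{u_\lambda\in A\}]$ with the measure that has density $\sum_\alpha b_\alpha H_\alpha$ relative to $N(0,I_m)$. Almost surely, both have a finite exponential moment. For the first, this follows from $\mathbb E[|x|e^{|u_\lambda|}]<\infty$. For the second, it follows from Cauchy–Schwarz.

The two measures agree on polynomials, so their analytic Fourier transforms coincide and they are equal. Taking total variations gives

$$\mathbb E_x\big|\mathbb E_x[x\mid u_\lambda]\big|\le\Big(\sum_\alpha|b_\alpha|^2\Big)^{1/2}.$$

Jensen's inequality finishes the proof. ∎

**Proof of Theorem 3.** Put $\varepsilon=24e^{-c_1r/3}$. For fixed $G$, let $p_i$ be the probability that $\lambda x$ lies in the $i$-th component of $W$. Let $A$ be the event that it lies in a chosen component of largest probability, with $A$ empty if $W$ is empty. Applying Lemma 5 to two independent draws of $\lambda x$ gives

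$$\mathbb P(A)=\mathbb E\max_ip_i\ge\mathbb E\sum_ip_i^2\ge1-\varepsilon.$$

Let $e=\bar x/|\bar x|$, with $e=0$ when $\bar x=0$. By Lemma 4, on $A$ the vector $e$ agrees with a function of $u_\lambda$ that has norm at most one. Therefore

$$\mathbb E_x|\bar x|=\mathbb E_x\langle x,e\rangle\le\mathbb E_x\big|\mathbb E_x[x\mid u_\lambda]\big|+2\,\mathbb E_x[|x|\mathbf 1_{A^c}].$$

Lemma 6 and Cauchy–Schwarz give $\mathbb E|\bar x|\le\sqrt r\,(2^{-r/8}+2\sqrt\varepsilon)$. By Hölder's inequality and $\mathbb E|\bar x|^4\le3r^2$,

$$\mathbb ER_*^2\le\frac1r(\mathbb E|\bar x|)^{2/3}(\mathbb E|\bar x|^4)^{1/3}\le3^{1/3}\big(2^{-r/8}+2\sqrt\varepsilon\big)^{2/3}.$$

Since $r\ge1/c$, this is at most $e^{-cr}$ when $c$ is small enough.

For the lower bound, $D(\lambda x)\le1$ and $\lambda\ge1$ imply $|\bar x|\ge|x|-1$. By stationarity,

$$\mathbb ER_*^2\ge\mathbb P(D(0)\le1)\cdot\frac{\mathbb E(|x|-1)_+^2}{r}.$$

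The last factor is bounded below by a positive universal constant. Lemma 3 and the Gaussian tail estimate give $e^{-r/c}$ after decreasing $c$. ∎

### A.7 Proof of Proposition 3

Let $x_0$ be a strict local extremum of an output. Its contour is $\{x_0\}$. Put $h(\hat x)=\mathrm{pr}_x\,\phi^{-1}(\hat x,0)$, which is $K$-Lipschitz. The proof of Theorem 1(a) gives $h(\hat x(x_0,z))=x_0$. Hence

$$|x-h(\hat x(x,z))|\le|x-x_0|+K^2|x-x_0|.$$

The same proof shows that the connected $n$-manifold $\phi(\{x_0\}\times\mathbb R^n)$ contains a whole affine subspace on which $\hat x$ is fixed. If $\hat x$ has $r$ coordinates, that subspace has dimension $n$. It is then both open and closed in the manifold, and so equals it. Thus $\hat x(x_0,z)$ does not depend on $z$, and

$$|\hat x(x,z)-\hat x(x,z')|\le2K|x-x_0|.$$

Take the infimum over $x_0$ in both bounds. ∎

## B Supplementary Discussions

### B.1 Further Comparison with Related Works

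**Identifiability from sparsity.** Zheng et al. (2026b) and Cheng et al. (2026) develop related Jacobian-support arguments for nonlinear dictionaries and for policies. Together with Park et al. (2026) and Matthes et al. (2026), these works give sufficient conditions for recovery. Theorem 1 describes the entire remaining ambiguity for a low-dimensional task, and Theorems 2 and 3 measure it.

**Non-identifiability.** Measure-preserving maps are the classical source of counterexamples (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Here they must also preserve a given nonlinear task. That requirement produces the contour and the dependence on dimension.

**Borrowed ideas.** For a scalar function, the space of contours is the classical Reeb graph. Connectivity of level sets also matters in nonlinear dimension reduction (Bigoni et al., 2022). Lemma 2 combines the cube exchanges used by Brenier & Gangbo (2003) with the exhaustion argument for full groups (Dye, 1959). The distinction between planar and higher-dimensional percolation in Theorem 2 is due to the authors of (E1) and (E2), and uniqueness is due to Severo. What is new there is the identification of $\beta_r$ as the limiting guarantee. Planar Peierls arguments for high-dimensional Gaussian fields appear, for example, in Rodriguez & Sznitman (2013).

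### B.2 Detailed Discussion on Support Inclusion

The condition of Zheng et al. (2026a) asks for a constant matrix $M$ with the support of $J_{\phi^{-1}}$ such that, at points where the task gradients span their support, each row of $J_uM$ is supported within the corresponding row of $J_{\hat u}$. The chain rule gives this when $M$ may vary from point to point. It does not give one matrix for all the points.

Our examples satisfy the span and sparsity conditions by Proposition 1, so they are excluded by support inclusion and do not contradict that theorem. They show that the condition cannot be dropped for any task satisfying Assumption 1 with independent relevant and irrelevant latents, and that for typical high-dimensional tasks almost none of the conclusion survives without it.
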